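\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\wkto}{\xrightarrow{wk}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\Disc}{\textup{\textsc{Disc}}}
\newcommand{\Split}{\textup{\textsc{Split}}}

\title[Preconditioned power iteration]{Preconditioned power iteration for all matrices with power series entries}
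\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, after a finite polynomial preconditioning, power iteration converges weakly to every eigenvalue and, up to normalization, to every spectral projector of an arbitrary $n\times n$ matrix over the Levi-Civita field $\C$. The eigenvalues may be multiple, ramified or infinitely close. The preconditioning takes an expected number $O(n^\omega\log^2n)$ of exact operations (arithmetic, comparisons and real radicals), where $\omega>2$ is an exponent of matrix multiplication. It rests on an algorithm that approximates the primitive idempotents of $K[x]/(p)$, for $p$ squarefree and $K$ the algebraic closure of any real closed field, at a cost independent of the distances between the roots. As a consequence, in the same exact model, the eigenvectors of any complex matrix can be computed with high probability to relative forward error $\varepsilon$ in an expected number $O(n^\omega\log^2n+n^2\log n\log\log(1/\varepsilon))$ of operations, whatever its eigenvalue gaps and condition numbers. Further, we show that over $\C$ the radicals cannot be omitted, and that scalar shifts computed by these operations cannot replace the preconditioning.

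\smallskip
MSC2020: 65F15, 13F25, 12J15, 68W30.
\smallskip

Keywords: eigenvalue, power iteration, Levi-Civita field, Puiseux series, trace form, algebraic complexity.
\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a matrix depending on a parameter, like the branches of an algebraic curve, are given by fractional power series. Ebker, Muranova and Schmidt \cite{EMS} proposed to compute such series by numerical linear algebra. One runs an iteration in the Levi-Civita field $\C$, which contains the Puiseux series in an infinitesimal $d$, and asks for weak convergence, so that all the coefficients converge in the ordinary sense. They proved this for power iteration when the matrix is diagonalizable and its leading coefficient matrix has a strictly dominant eigenvalue, and suggested it as a step towards numerical root finding for multivariate polynomials. Their hypothesis makes the eigenvalue a simple root modulo infinitesimals, which is the situation of Hensel's lemma. It excludes the singular cases, such as the eigenvalues $\pm d^{1/2}$ of
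$\left(\begin{smallmatrix}0&1\\ d&0\end{smallmatrix}\right)$
or a pair of eigenvalues $\theta\pm d$.

Singular cases are usually treated symbolically. The Newton--Puiseux method and its variants \cite{Ebker,PW} subtract the common initial terms of a cluster of roots exactly, which requires algebraic extensions of the coefficient field, and their cost grows with the order of contact of the roots. Over general valued fields one can compute with the roots by dynamic evaluation \cite{KLP}. A numerical iteration never knows the common initial terms exactly, and an error of ordinary size, however small, hides an infinitesimal gap.

The same difficulty appears for complex matrices as a dependence on the eigenvalue gap. Banks, Garza-Vargas, Kulkarni and Srivastava \cite[Corollary 1.7]{BGKS} compute the eigenvectors of a matrix of norm at most one to forward error $\varepsilon$ in $O(n^\omega\log^2(n\kappa/\varepsilon))$ operations, where $\kappa$ bounds the eigenvector condition number divided by the smallest gap. Their main theorem and the deterministic algorithm of Colbrook \cite{Colbrook} avoid $\kappa$ by solving the problem for a nearby matrix. Pan and Chen \cite{PC} approximate the eigenvalues with a cost doubly logarithmic in $1/\varepsilon$, but leave open the passage from approximate eigenvalues to eigenvectors, see \cite[Section 1.3]{BGKS}. The strongly polynomial algorithms of \cite{ADLNV,DTK} approximate singular values or positive semidefinite forms rather than individual eigenvectors.

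In this paper we remove the dependence on gaps in both settings. We count exact arithmetic operations, comparisons and real radicals at unit cost. Our main result, Theorem \ref{thm:sep}, concerns a squarefree polynomial of degree $n$ over the algebraic closure of any real closed field. With an expected number $O(n^\omega)$ of operations we compute, for each root, a polynomial that is close to $1$ at this root and close to $0$ at all the others. The bound does not depend on the roots, even if they are infinitely close. A deterministic version takes $O(n^3\log^2n)$ operations.

It follows that for \emph{every} matrix $A$ over $\C$ and every eigenvalue of $A$ one can compute a polynomial in $A$ for which power iteration converges weakly and yields this eigenvalue and its spectral projector, Theorem \ref{thm:power}. The same holds coefficientwise for series in several variables, Corollary \ref{cor:hahn}. For complex matrices we obtain, with high probability, forward approximations of all eigenvectors in nearly matrix multiplication time, with no gap or condition number in the bound, Theorem \ref{thm:complex}. For fixed $n$ and $\varepsilon$, some bound independent of the matrix follows from quantifier elimination; the point of Theorem \ref{thm:complex} is the size of the bound. These results may be compared with Proposition \ref{prop:shifts}: for a certain symmetric matrix over $\mathbb R[d]$, no finite number of our operations produces a \emph{scalar} between two infinitely close eigenvalues, and no shifts computed by them make inverse iteration or the QR algorithm converge weakly to the eigenvectors.

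The idea is the following. Suppose that we have approximate indicator functions of some groups of roots. Any nonzero polynomial that is exactly orthogonal to them for the trace form has mean almost zero on each group, relative to its own size. So it is far from constant on the group where it is largest, however tight this group is. A radical rescales it to size one, and then an ordinary numerical step splits the group. Several ingredients are classical. The search for an element whose values fall apart modulo the maximal ideal is the strategy of the Round Four algorithm \cite{FPR}, and the trace form is a standard tool for normalization \cite{Trager}. We also use splitting circles \cite{Schonhage}, the rational disc function \cite{BDG}, Pellet's test after root squaring \cite{BSSY}, and a weak power sum inequality of Tur\'an's type \cite{Turan}. What is new, to our knowledge, is the use of exact orthogonality to inexact idempotents, which makes the number of steps independent of the input, and the amortization that leads to $n^\omega$.

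All our bounds are operation counts in exact arithmetic. We do not bound bit lengths or the number of series terms that the comparisons need, and, unlike \cite{BGKS}, we make no claim about stability in floating point.

We proceed as follows. Section 2 fixes the notation and the model. Section 3 contains auxiliary results, and Section 4 the separation algorithm. In Section 5 we prove the convergence of power iteration. Section 6 treats several variables and complex matrices. In Section 7 we give examples showing what cannot be improved.

\section{Preliminaries}

The Levi-Civita field $\R$ (resp. $\C$) consists of the series $a=\sum_{q\in\Q}a[q]d^q$ with real (resp. complex) coefficients, whose support has only finitely many points below any given bound. For $a\neq0$ the least point of the support is $\lambda(a)$. We call $a$ \emph{at most finite} if $a=0$ or $\lambda(a)\ge0$, and then write $\pi(a)=a[0]$. Ordered by the sign of the leading coefficient, $\R$ is real closed, and $\C=\R(i)$ is algebraically closed \cite{Berz}.

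\begin{definition}
For $r\in\Q$ put $\|a\|_r=\sup_{q\le r}|a[q]|$. A sequence $(a_k)$ in $\C$ \emph{converges weakly} to $a$, written $a_k\wkto a$, if $\|a_k-a\|_r\to0$ for every $r$. For vectors and matrices this is understood entrywise.
\end{definition}

This agrees with the usual definition by \cite[Proposition 3.1]{EMS}.

Up to the end of Section 4, $F$ is an arbitrary real closed field and $K=F(i)$, with the absolute value $|a+ib|=\sqrt{a^2+b^2}\in F$. The main examples are $K=\mathbb C$ and $K=\C$.

\begin{definition}\label{def:op}
For an input of degree or order $n$, an \emph{operation} is an addition, subtraction, multiplication, division or comparison in $F$, the extraction of the positive $m$-th root of a positive element with $m\le\max(n,2)$, or the drawing of a random bit. Algorithms use only rational constants.
\end{definition}

In particular, an algorithm over $\C$ never reads a coefficient $a[q]$ or an order $\lambda(a)$.

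We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations, and use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Products and remainders of polynomials of degree $O(n)$ cost $O(n\log n)$ operations. Greatest common divisors and modular inverses cost $O(n\log^2n)$ \cite{GG}. The roots of unity for the fast Fourier transform are obtained by square roots.
\item A basis of the kernel of an $n\times n$ matrix, and its inverse if it exists, cost $O(n^\omega)$ operations \cite{IMH}.
\item For $A\in K^{n\times n}$ one can compute deterministically, with $O(n^\omega\log^2n)$ operations, an invertible $U$ and the Frobenius form $U^{-1}AU$, which is a direct sum of companion matrices \cite{Storjohann}.
\end{enumerate}

Let $p\in K[x]$ be monic and squarefree of degree $n\ge2$, with roots $\nu_1,\dots,\nu_n$, and let $E=K[x]/(p)$. An element $u\in E$ is stored as a polynomial of degree less than $n$. Its \emph{values} $u_l=u(\nu_l)$ identify $E$ with $K^n$. We put
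$$
\|u\|=\max_l|u_l|,\qquad \Tr u=\sum_lu_l,\qquad \chi_u(X)=\prod_l(X-u_l).
$$
For $S\subset\{1,\dots,n\}$ let $\one_S\in E$ have the value $1$ on $S$ and $0$ elsewhere.

\begin{definition}
An element $e\in E$ is a \emph{$\theta$-indicator} of $S$ if $\|e-\one_S\|\le\theta$.
\end{definition}

The values and the norm are not available to an algorithm, but the trace is. Newton's identities give $\Tr x^j$ for $j\le2n-2$ with $O(n^2)$ operations. After that, $\Tr u$ costs $O(n)$. The coefficient vector of the linear form $v\mapsto\Tr(uv)$ is a Hankel matrix times a vector and costs $O(n\log n)$. The polynomial $\chi_u$ is obtained from $\Tr u,\dots,\Tr u^n$ with $O(n^2\log n)$ operations.

Finally, we fix the constants
$$
L=2^{n^2+1},\qquad \delta=L^{-4},\qquad \eta=L^{-2n-2},
$$
which are computed by repeated squaring. For $n\ge2$ they satisfy
\begin{equation}\label{eq:const}
2n^n\le L,\quad 5n^3\le L^2,\quad 2n^{n+2}\le L^2,\quad 8n^2\eta\le\delta/32,\quad 4n^3\eta<1/2.
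\end{equation}

\section{Properties of power sums and approximate idempotents}

Firstly, we estimate the norm by traces. For $k\ge1$ put
$$
\tau_k(u)=\max_{1\le j\le\min(k,n)}|\Tr u^j|^{1/j}.
$$
The second part of the next lemma says that a few power sums can underestimate $\|u\|$ badly only if $u$ has many separated values.

\begin{lemma}\label{lem:sums}
Let $u\in E$, $u\ne0$, and $1\le k\le n$.
\begin{enumerate}[label=$\arabic*.$]
\item We have $\tau_k(u)\le n\|u\|$ and $\|u\|\le2\tau_n(u)$.
\item Let $Z$ be a set of at most $k$ values of $u$, one of which has modulus $\|u\|$. If every value of $u$ lies within $\|u\|/(n^2L)$ of $Z\cup\{0\}$, then $\|u\|\le L\tau_k(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first inequality is clear. Let $\tau=\tau_n(u)$. By Newton's identities and induction on $j$, the $j$-th elementary symmetric function of the values has modulus at most $\tau^j$. A root $X$ of $\chi_u$ with $|X|>2\tau$ would therefore satisfy $1\le\sum_{j=1}^n(\tau/|X|)^j<1$.

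2. We may assume $\|u\|=1$. Move each value to a nearest point of $Z\cup\{0\}$. This gives $v\in E$ with $\|v\|=1$; put $s_j=\Tr v^j$. By part 1, $|s_j|\ge2^{-n}$ for some $j\le n$. Let $H(X)=X^{k-|Z|}\prod_{z\in Z}(X-z)$. The moduli of its coefficients have sum at most $2^k$, and $\Tr(v^jH(v))=0$ for all $j\ge1$. Hence $|s_{j+k}|\le2^k\max_{j\le i<j+k}|s_i|$, and so
$$
\max_{j\le k}|s_j|\ge2^{-n-k(n-k)}\ge2^{-n^2}=2/L.
$$
For $j\le k$ we have $|\Tr u^j-s_j|\le nj/(n^2L)\le1/L$. Thus $|\Tr u^j|\ge1/L$ for some $j\le k$, and $\tau_k(u)\ge1/L$.
\end{proof}

Next we construct indicators of discs. A procedure $\Disc(u,z,\rho)$ receives $u\in E$, $z\in K$ and $\rho>0$, and returns an element $g\in E$. We say that the call is \emph{successful} if there is a radius $s\in[\rho,1.1\rho)$ such that no value of $u$ has distance exactly $s$ from $z$, and $g$ is an $\eta$-indicator of $\{l:|u_l-z|<s\}$.

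\begin{lemma}\label{lem:disc}
Let $M>n$ be a power of two with $\log M=O(\log n)$. The procedure $\Disc$ has
\begin{enumerate}[label=$\arabic*.$]
\item a randomized version with $O(n\log^2n)$ operations, which for every input is successful with probability at least $1-n/M$;
\item a deterministic version with $O(n^2\log n)$ operations, which is always successful.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the radii $s_a=\rho(1+a/(10M))$ for $0\le a<M$. Call a radius $s$ among them \emph{admissible} if $\bigl||u_l-z|-s\bigr|\ge\rho/(20M)$ for all $l$. Each $l$ excludes at most one radius. Let $b$ be the least integer with $2^b\ge4n/\eta$, and let $N$ be the least power of two with $N\ge22Mb$. Then $\log N=O(\log n)$. Put
$$
Y=\Bigl(\frac{u-z}{s}\Bigr)^N,\qquad g=\frac1{1+Y}.
$$
Computing $g$ takes $O(\log n)$ multiplications and one inversion in $E$. If no value of $Y$ has modulus in $[\eta/2,2/\eta]$, the call is successful, because $|g_l-1|\le2|Y_l|$ for the small values and $|g_l|\le2/|Y_l|$ for the large ones.

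If $s$ is admissible, then $|u_l-z|/s$ differs from $1$ by at least $1/(22M)$. Since $(1+1/(22M))^{22M}\ge2$, we get
\begin{equation}\label{eq:Y}
|Y_l|\le\frac{\eta}{4n}\quad\text{or}\quad|Y_l|\ge\frac{4n}{\eta}\qquad\text{for every }l.
\end{equation}
Choosing $a$ uniformly at random proves part 1.

For part 2, compute $\chi_{(u-z)^N}$ once. Rescaling it gives $\chi_Y=\sum_jG_jX^j$ for each of $s_0,\dots,s_n$. Accept a radius if there is an index $m$ such that
\begin{equation}\label{eq:pellet}
|G_m|>\sum_{j\ne m}|G_j|S^{j-m}\qquad\text{for both }S=\eta/2\text{ and }S=2/\eta.
\end{equation}
Only the index of the largest term $|G_j|S^j$ has to be tried, so all the tests together cost $O(n^2\log n)$. The right-hand side of \eqref{eq:pellet} is convex in $S>0$. Hence for an accepted radius the inequality holds on all of $[\eta/2,2/\eta]$, and $\chi_Y$ has no root with modulus in this interval.

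One of $s_0,\dots,s_n$ is admissible, so it remains to see that admissible radii are accepted. Let $m$ be the number of small values in \eqref{eq:Y}. For both choices of $S$, the polynomial $\chi_Y(SX)$ is a nonzero multiple of $X^m\Pi$, where $\Pi$ is a product of $n$ factors $1-c_lX^{\pm1}$ with $|c_l|\le1/(2n)$. The moduli of the coefficients of $\Pi-1$ have sum at most $(1+1/(2n))^n-1<1$. This gives \eqref{eq:pellet}.
\end{proof}

Our algorithm maintains a partition of $\{1,\dots,n\}$ into \emph{classes} $C_1,\dots,C_r$, which it knows only through elements $e_1,\dots,e_r\in E$. It starts with one class and $e_1=1$. Suppose that $g$ is an $\eta$-indicator of a set $D$ which meets $C_i$ but does not contain it. A \emph{splitting} replaces $C_i$ by $C_i\cap D$ and $C_i\setminus D$, and replaces $e_i$ by $e_ig$ and $e_i(1-g)$.

\begin{lemma}\label{lem:state}
After any sequence of splittings the following hold.
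\begin{enumerate}[label=$\arabic*.$]
\item Each $e_i$ is a $2n\eta$-indicator of $C_i$.
\item Let $S$ be a union of classes, let $e_S$ be the sum of the corresponding $e_i$, and let $g$ be an $\eta$-indicator of a set $D$. Then $S$ meets $D$ if and only if $\re\Tr(e_Sg)>1/2$, and $S\not\subset D$ if and only if $\re\Tr(e_S(1-g))>1/2$.
\item If $\|w\|\le1$, then $\Tr(e_iw)/\Tr e_i$ differs from the mean of the values $w_l$, $l\in C_i$, by at most $\delta/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\le1$, the product of a $\theta$-indicator and an $\eta$-indicator is a $(\theta+2\eta)$-indicator of the intersection. There are fewer than $n$ splittings, and part 1 follows. Hence $e_S$ is a $2n^2\eta$-indicator of $S$. The two traces in part 2 then differ from $|S\cap D|$ and $|S\setminus D|$ by at most $n(2n^2+2)\eta\le4n^3\eta<1/2$. In part 3, the numerator and the denominator differ from $\sum_{l\in C_i}w_l$ and $|C_i|$ by at most $2n^2\eta\le1/2$. So the quotient differs from the mean by at most $8n^2\eta\le\delta/32$.
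\end{proof}

Thus a successful call of $\Disc$ lets us decide whether a disc contains some, or all, of the values of an element on a class. We use this without further mention.

\begin{lemma}\label{lem:split}
Let $C$ be a class with element $e$, let $\|w\|\le1$, and put
$$
z=\frac{\Tr(ew)}{\Tr e},\qquad\Delta=\max_{l\in C}|w_l-z|.
$$
There is a procedure $\Split$ with $O(\log n)$ calls of $\Disc$ and $O(n\log^2n)$ further operations which, if the calls are successful, either splits $C$ or declares it \emph{narrow}. The latter happens only if $\Delta<1.1\delta$.
\end{lemma}

\begin{proof}
For an integer $a\ge0$ we can ask whether the disc of $\Disc(w,z,2^a\delta)$ contains all the values $w_l$, $l\in C$. The answer ``yes'' implies $\Delta<1.1\cdot2^a\delta$, and ``no'' implies $\Delta>2^a\delta$. If the answer for $a=0$ is yes, declare $C$ narrow.

Otherwise note that $\Delta<3$, so the answer is yes for the least $a$ with $2^a\delta\ge4$, which is $O(n^2)$. Bisection finds, with $O(\log n)$ questions, an $a$ that received the answer no while $a+1$ received yes. Put $\sigma=2.2\cdot2^a\delta$ and $t=\Delta/\sigma$. Then $1/2.2<t<1$.

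Now call $\Disc(w,z+\zeta\sigma,0.8\sigma)$ for $\zeta=1,i,-1,-i$. We claim that one of these discs contains some but not all of the values on $C$, so that the corresponding $g$ splits $C$. Take $l\in C$ with $|w_l-z|=\Delta$, and choose $\zeta$ with $\re(\bar\zeta(w_l-z))\ge\Delta/\sqrt2$. Since $\sqrt2-1<t<1$,
$$
|w_l-z-\zeta\sigma|^2\le(t^2-\sqrt2\,t+1)\sigma^2\le(2-\sqrt2)\sigma^2<(0.8\sigma)^2.
$$
So this disc contains $w_l$. By Lemma \ref{lem:state}, the mean of the values on $C$ has distance at least $\sigma-\delta/32>0.88\sigma$ from its centre, and therefore lies outside it. A disc is convex, so it cannot contain all these values.
\end{proof}

The last auxiliary result is linear algebra with adaptively chosen equations.

\begin{lemma}\label{lem:kernel}
Let linear forms $\ell_1,\dots,\ell_{n-1}$ on $K^n$ be given one after another, each possibly depending on the previous answers. With $O(n^\omega)$ operations in total one can produce, on receiving $\ell_r$, a nonzero vector annihilated by $\ell_1,\dots,\ell_r$.
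\end{lemma}

\begin{proof}
Let $h(r)$ be the largest power of two dividing $r$, and let $W_0=I$. We construct matrices $W_r$ with $\min(h(r),n-r)$ independent columns, all annihilated by $\ell_1,\dots,\ell_r$. Put $h=h(r)$ and $r'=r-h$. Either $r'=0$ or $h(r')\ge2h$, so we can select $\min(2h,n-r')$ columns of $W_{r'}$. The $h$ forms $\ell_{r'+1},\dots,\ell_r$ vanish on a subspace of their span of dimension at least $\min(h,n-r)$, and we take the columns of $W_r$ from it.

This requires the product of an $h\times n$ matrix by an $n\times2h$ matrix, one kernel, and the product of an $n\times2h$ matrix by a $2h\times h$ matrix, where these sizes are upper bounds. The cost is $O(nh^{\omega-1})$. Each $h$ occurs at most $n/h$ times, and the sum of $n^2h^{\omega-2}$ over the powers of two $h<n$ is $O(n^\omega)$.
\end{proof}

\section{Separation algorithm}

We can now state and prove the main result.

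\begin{theorem}[Separation of roots]\label{thm:sep}
Let $F$ be a real closed field and $K=F(i)$. Let $p\in K[x]$ be monic and squarefree of degree $n$, and let $\varepsilon\in(0,1/4)$ be rational. One can compute polynomials $e_1,\dots,e_n\in K[x]$ of degree less than $n$ such that, for a suitable numbering $\nu_1,\dots,\nu_n$ of the roots of $p$,
$$
|e_j(\nu_j)-1|\le\varepsilon\qquad\text{and}\qquad|e_j(\nu_l)|\le\varepsilon\quad\text{for }l\ne j.
$$
In terms of the operations of Definition \ref{def:op}, this can be done
\begin{enumerate}[label=$\arabic*.$]
\item by a randomized algorithm whose output is always correct, with an expected number $O(n^\omega+n^2\log n\log\log(1/\varepsilon))$ of operations;
\item by a deterministic algorithm with $O(n^3\log^2n+n^2\log n\log\log(1/\varepsilon))$ operations.
\end{enumerate}
The implied constants do not depend on $p$ or $F$.
\end{theorem}

For $n=1$ take $e_1=1$. Let $n\ge2$. As long as the number $r$ of classes is less than $n$, we perform the following \emph{round}.

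\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Find $w\in E$, $w\ne0$, with $\Tr(e_iw)=0$ for $i=1,\dots,r$.
\item For $k=1,2,4,\dots$ compute $\tau=\tau_k(w)$ and, if $\tau>0$, call $\Disc(w,0,L\tau)$. Stop at the first $k$ for which $\tau>0$ and the disc contains all values of $w$. Replace $w$ by $w/(2L\tau)$.
\item Call $\Disc(w,0,2\delta)$. A class is \emph{active} if $w$ has a value on it outside this disc. Find all active classes.
\item Apply $\Split$ with this $w$ to each active class, and recursively to the resulting parts, until all parts have been declared narrow.
\end{enumerate}

\begin{lemma}\label{lem:round}
Suppose that all calls of $\Disc$ in a round are successful. Then Step 2 stops at some $k<2n$, and the number of classes increases by an integer $q>k/4$. Moreover, there are at most $q$ active classes, and $\Split$ is applied at most $3q$ times.
\end{lemma}

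\begin{proof}
If $\|w\|\le L\tau_k(w)$, then the disc in Step 2 contains all values. By Lemma \ref{lem:sums}, Step 2 therefore stops at the latest at the first $k\ge n$. If it stops at $k>1$, then $k/2<n$ and
\begin{equation}\label{eq:failed}
\|w\|>L\tau_{k/2}(w).
\end{equation}
This inequality is not affected by rescaling $w$. At the moment of stopping we have $\tau/n\le\|w\|<1.1L\tau$. So after the rescaling
\begin{equation}\label{eq:norm}
\frac1{2nL}\le\|w\|\le1.
\end{equation}
By \eqref{eq:const} and \eqref{eq:norm},
\begin{equation}\label{eq:res}
2.2\delta\le\frac1{2n^3L^2}\le\frac{\|w\|}{n^2L}.
\end{equation}
In particular, every class on which $w$ attains its maximal modulus is active.

Let $C_i$ be active. Since $\Tr(e_iw)=0$, the centre $z$ in Lemma \ref{lem:split} is exactly $0$, and therefore $\Delta>2\delta$. So $C_i$ is not declared narrow, and it is split.

Let $a\ge1$ be the number of active classes, and let $h$ be the number of narrow parts into which they are finally divided. We have shown that $h\ge2a$. Thus $q=h-a$ satisfies $q\ge a$ and $q\ge h/2$, and $\Split$ is applied $2h-a=2q+a\le3q$ times. For $k=1$ this finishes the proof.

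Let $k>1$. From each narrow part choose a value of $w$ of maximal modulus, and let $Z$ be the set of these at most $h$ values. One of them has modulus $\|w\|$. Every value on a narrow part lies within $2.2\delta$ of $Z$, and every value on an inactive class lies within $2.2\delta$ of $0$. If $h\le k/2$, then \eqref{eq:res} and part 2 of Lemma \ref{lem:sums} contradict \eqref{eq:failed}. Hence $h>k/2$ and $q>k/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
\emph{Cost of a run in which all calls are successful.} By Lemma \ref{lem:round} the rounds end with $n$ classes, and the numbers $q$ of all rounds have sum $n-1$.

A splitting enlarges the span of $e_1,\dots,e_r$ by the single element $e_ig$. So the equations in Step 1 form a growing list, with one new linear form for each splitting. By Lemma \ref{lem:kernel}, Step 1 costs $O(n^\omega)$ over all rounds.

Step 2 needs $O(k)=O(q)$ multiplications, traces and radicals, and $O(\log n)$ calls of $\Disc$.

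For Step 3 we keep a balanced binary tree with $n$ leaves. The leaves hold $e_1,\dots,e_r$ and zeros, and each inner vertex holds the sum of the leaves below it. Updating the tree after a splitting costs $O(n\log n)$. By part 2 of Lemma \ref{lem:state}, one multiplication and one trace decide whether there is an active class below a given vertex. Descending from the root, we find the at most $q$ active classes with $O(q\log n)$ such tests.

Step 4 needs $O(q\log n)$ calls of $\Disc$ and $O(qn\log^2n)$ further operations.

Altogether there are at most $cn\log n$ calls of $\Disc$, with $c$ independent of $M$, and $O(n^\omega+n^2\log^2n)$ further operations. At the end every class is a singleton, and we number the roots so that $e_j$ is a $2n\eta$-indicator of $\{j\}$.

With the deterministic version of $\Disc$ we obtain these indicators with $O(n^3\log^2n)$ operations. With the randomized version the cost is $O(n^\omega+n^2\log^3n)=O(n^\omega)$. Let $M$ be the least power of two greater than both $n$ and $2cn^2\log n$. Then all calls are successful with probability at least $1/2$. We abort and restart a run if it exceeds the above bound on the cost, or if one of its instructions cannot be carried out.

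\emph{Verification.} A randomized run may also finish after an unsuccessful call, so we check its output. Put $b=\sum_jje_j$, compute $\chi_b$, and restart unless
\begin{equation}\label{eq:check}
|\chi_b(j)|\le L^{-2n}\qquad\text{for }j=1,\dots,n.
\end{equation}
If all calls were successful, then $|b_l-l|\le2n^3\eta\le1$ for all $l$. Hence $|\chi_b(j)|\le2n^3\eta\cdot n^{n-1}\le L^{-2n}$ by \eqref{eq:const}, and the check is passed. So the expected number of runs is at most two.

Conversely, \eqref{eq:check} implies that each $j$ lies within $L^{-2}$ of a value of $b$. These $n$ values are distinct, so we can number the roots with $|b_j-j|\le L^{-2}$. We replace $e_j$ by
$$
\prod_{i\ne j}\frac{b-i}{j-i}.
$$
The value of this product at $l\ne j$ has modulus at most $n^{n-2}L^{-2}$, and its value at $j$ differs from $1$ by at most $(1+L^{-2})^n-1\le2nL^{-2}$. Both bounds are at most $1/(2L)\le1/64$. All $n$ products are obtained from the initial and the final partial products with $O(n)$ multiplications in $E$. Thus the verification costs $O(n^2\log n)$.

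\emph{Refinement.} In both versions we now have $1/64$-indicators of the singletons. The map $e\mapsto3e^2-2e^3$ commutes with $e\mapsto1-e$, and for $\theta\le1/2$ it sends a $\theta$-indicator to a $4\theta^2$-indicator of the same set. After $t$ applications the error is less than $16^{-2^t}$. Applying it $O(\log\log(1/\varepsilon))$ times to each $e_j$ completes the proof.
\end{proof}

\begin{remark}
The polynomial $\sum_jje_j$ is a Tschirnhaus transformation that moves the roots of $p$ to within $n^2\varepsilon$ of $1,\dots,n$. By the Abel--Ruffini theorem, radicals cannot achieve this with $\varepsilon=0$ in general. Theorem \ref{thm:sep} shows that for each fixed $\varepsilon>0$ they achieve it with a number of operations bounded in terms of $n$ alone.
\end{remark}

\section{Power iteration algorithm}

In this section $K=\C$. For $A\in\C^{n\times n}$ we denote the distinct eigenvalues by $\nu_1,\dots,\nu_s$ and their algebraic multiplicities by $m_1,\dots,m_s$. The \emph{spectral projector} $P_j$ is the projector onto the generalized eigenspace of $\nu_j$ along the others. Its entries may be infinitely large, as they are for $\left(\begin{smallmatrix}0&1\\ d&0\end{smallmatrix}\right)$. For this reason we normalize the iterates by a trace, instead of the vector norms used in \cite{EMS}.

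\begin{lemma}\label{lem:conv}
Fix $j$, and let $B=\sum_l\beta_lP_l$, where $|\beta_j-1|\le1/(8n)$ and $|\beta_l|\le1/(8n)$ for $l\ne j$. Then $\tr B^k\ne0$ for all $k\ge1$, and
$$
\frac{B^k}{\tr B^k}-\frac{P_j}{m_j}=\sum_l\gamma_{l,k}P_l,
$$
where $\|c\gamma_{l,k}\|_r=O(4^{-k})$ as $k\to\infty$, for all fixed $c\in\C$ and $r\in\Q$.
\end{lemma}

\begin{proof}
For $l\ne j$ put $z_l=\beta_l/\beta_j$. These numbers are at most finite, and $|z_l[0]|<1/(4n)$. Choose $h\ge0$ such that $d^hc$ is at most finite and $r+h\ge0$. For a real $T\in(0,1]$ and at most finite $a$ define
$$
[a]=\sum_{0\le q\le r+h}|a[q]|\,T^q.
$$
The sum is finite, and $[a+b]\le[a]+[b]$ and $[ab]\le[a][b]$. As $T\to0$ we have $[z_l]\to|z_l[0]|$, so we can fix $T$ with $[z_l]\le1/(4n)$ for all $l\ne j$.

Put $y_k=\sum_{l\ne j}(m_l/m_j)z_l^k$. Then $[y_k]\le n(4n)^{-k}\le4^{-k}$, and
$$
\tr B^k=m_j\beta_j^k(1+y_k)\ne0.
$$
The element $v_k=(1+y_k)^{-1}$ is at most finite, and $v_k=1-y_kv_k$ gives $[v_k]\le4/3$. The required identity holds with
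$$
\gamma_{j,k}=-y_kv_k/m_j,\qquad\gamma_{l,k}=z_l^kv_k/m_j\quad(l\ne j).
$$
Hence $[\gamma_{l,k}]\le\frac43\,4^{-k}$ for all $l$. Finally,
$$
\|c\gamma_{l,k}\|_r=\|d^hc\,\gamma_{l,k}\|_{r+h}\le T^{-r-h}[d^hc]\,[\gamma_{l,k}].\qedhere
$$
\end{proof}

\begin{theorem}[Power iteration for arbitrary matrices]\label{thm:power}
Let $A\in\C^{n\times n}$ be any matrix. With an expected number $O(n^\omega\log^2n)$ of operations, or deterministically with $O(n^3\log^2n)$ operations, one can compute polynomials $f_1,\dots,f_s\in\C[x]$ of degree less than $n$ with the following property. For a suitable numbering of the eigenvalues, the matrices $B_j=f_j(A)$ satisfy $\tr B_j^k\ne0$ for $k\ge1$, and
$$
\frac{B_j^k}{\tr B_j^k}\wkto\frac{P_j}{m_j},\qquad
\frac{\tr(AB_j^k)}{\tr B_j^k}\wkto\nu_j,\qquad
\frac{B_j^k\x}{\tr B_j^k}\wkto\frac{P_j\x}{m_j}
$$
for all $j$ and all $\x\in\C^n$. In each seminorm $\|\cdot\|_r$ the errors are $O(4^{-k})$, with constants depending on $A$, $B_j$, $\x$ and $r$.
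\end{theorem}

\begin{proof}
Compute the characteristic polynomial $\chi$ of $A$ by (F3), and its squarefree part $p=\chi/\gcd(\chi,\chi')$. Theorem \ref{thm:sep} with $\varepsilon=1/(8n)$ gives polynomials $e_1,\dots,e_s$ for $p$.

We remove the nilpotent part of $A$ by Chevalley's classical iteration. In $\C[x]/(\chi)$ start with $\phi=x$ and repeat $\phi\leftarrow\phi-p(\phi)/p'(\phi)$. Throughout, $\phi\equiv x$ modulo $p$, so $p'(\phi)$ is invertible. After $t$ steps $p(\phi)$ lies in the ideal generated by $p^{2^t}$. Since $\chi$ divides $p^n$, we have $p(\phi)=0$ after $\lceil\log_2n\rceil$ steps, at a cost of $O(n^2\log^2n)$. The matrix $\phi(A)$ is then diagonalizable, commutes with $A$ and differs from $A$ by a nilpotent matrix. Therefore $\phi(A)=\sum_l\nu_lP_l$.

Let $f_j=e_j(\phi)$ modulo $\chi$. All the $f_j$ are obtained from the powers $1,\phi,\dots,\phi^{s-1}$ by one matrix product. We have
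$$
B_j=\sum_le_j(\nu_l)P_l,
$$
so Lemma \ref{lem:conv} applies. Its identity gives the first limit. Multiplying the identity by $A$ and taking the trace gives the second, because $\tr(AP_l)=m_l\nu_l$. Applying the identity to $\x$ gives the third.
\end{proof}

\begin{remark}
If $A$ is diagonalizable, then $P_j\x$ is an eigenvector whenever it is nonzero. In general, take $\x$ from a basis of $\ker p(A)$; the limits then span the eigenspace of $\nu_j$. Given the Frobenius form, each matrix $B_j$ can be formed with $O(n^\omega)$ operations. Repeated squaring reaches the error $O(4^{-2^t})$ with $t$ matrix products. If the entries of $A$ are Puiseux series, then so are the entries of the $B_j$ and of the $P_j$ and the eigenvalues, because the real Puiseux series form a real closed field.
\end{remark}

\section{Applications of the algorithms}

Firstly, we pass to several variables. For a divisible ordered abelian group $\Gamma$, the Hahn field $\mathbb R((t^\Gamma))$ of series with well-ordered support is real closed, and its algebraic closure is $\mathbb C((t^\Gamma))$. If $\Gamma=\Q^m$ with the lexicographic order, the latter contains $\mathbb C(t_1,\dots,t_m)$. Hence the next result, applied to a companion matrix, gives expansions of all the roots in $x$ of a polynomial in $t_1,\dots,t_m,x$.

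\begin{corollary}\label{cor:hahn}
Theorem \ref{thm:power} holds for matrices over $\mathbb C((t^\Gamma))$, where $\Gamma$ is a divisible ordered abelian group, if convergence is understood coefficientwise. The error in each fixed coefficient is $O(4^{-k})$.
\end{corollary}

\begin{proof}
Only the seminorm in Lemma \ref{lem:conv} has to be changed. Let $\Sigma\subset\Gamma_{\ge0}$ be the monoid generated by the supports of the $z_l$. By Neumann's lemma \cite{Neumann}, $\Sigma$ is well-ordered, and each $\alpha\in\Sigma$ is a sum of nonzero elements of $\Sigma$ in only finitely many ways. Let $h(\alpha)$ be the largest number of terms in such a sum, with $h(0)=0$. The elements $y_k$, $v_k$ and $\gamma_{l,k}$ are supported in $\Sigma$.

Fix a series $c$ and $\xi\in\Gamma$. For $a$ supported in $\Sigma$, the coefficient $(ca)[\xi]$ is a fixed linear combination of finitely many coefficients $a[\alpha]$, since both $\Sigma$ and the support of $c$ are well-ordered. Let $\Phi$ be the finite set consisting of $0$, these $\alpha$, and all their summands in $\Sigma$. Put
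$$
[a]=\sum_{\alpha\in\Phi}|a[\alpha]|\,T^{h(\alpha)}.
$$
Since $\Phi$ is closed under taking summands and $h(\alpha+\beta)\ge h(\alpha)+h(\beta)$, we have $[ab]\le[a][b]$ for $T\le1$. Moreover, $[z_l]\to|z_l[0]|$ as $T\to0$, and $|(ca)[\xi]|$ is at most a constant times $[a]$. The proof of Lemma \ref{lem:conv} now applies.
\end{proof}

Secondly, we take $K=\mathbb C$. We write $\|\cdot\|_{\max}$ for the maximum norm and $\varrho(A)$ for the spectral radius. The approximations below refer to the eigenvectors of $A$ itself, and $A$ need not be diagonalizable.

\begin{theorem}[Eigenvectors without gaps]\label{thm:complex}
Let $A\in\mathbb C^{n\times n}$ have $g$ Jordan blocks, and let $\varepsilon\in(0,1/4)$ be rational. There is a randomized algorithm with an expected number
$$
O\bigl(n^\omega\log^2n+n^2\log n\log\log(1/\varepsilon)\bigr)
$$
of operations in the sense of Definition \ref{def:op}, which with probability at least $1-2^{-n}$ returns vectors $\x_1,\dots,\x_g$ and numbers $\tilde\nu_1,\dots,\tilde\nu_g$ with the following property. There are linearly independent vectors $\vv_1,\dots,\vv_g$ and eigenvalues $\nu_1,\dots,\nu_g$, not necessarily distinct, such that for all $j$
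$$
A\vv_j=\nu_j\vv_j,\qquad\|\x_j-\vv_j\|_{\max}\le\varepsilon\|\vv_j\|_{\max},\qquad|\tilde\nu_j-\nu_j|\le\varepsilon\varrho(A).
$$
\end{theorem}

\begin{proof}
Compute the Frobenius form $U^{-1}AU$. Consider one companion block, with polynomial $\mu$. The corresponding columns of $U$ define an injective linear map $\mathbb C[x]/(\mu)\to\mathbb C^n$ that carries multiplication by $x$ into $A$. Let $p$ be the squarefree part of $\mu$, and let $E=\mathbb C[x]/(p)$. Composing with $u\mapsto(\mu/p)u$, we get an injective linear map $\psi\colon E\to\mathbb C^n$ with $\psi(xu)=A\psi(u)$. So the vectors $\y_l=\psi(\one_{\{l\}})$ are eigenvectors of $A$, one for each root $\nu_l$ of $p$. Taken over all blocks, they are $g$ linearly independent eigenvectors.

Their lengths may be very different, so we balance them first. Let $\ell$ be a linear form on $\mathbb C^n$ whose coefficients are independent and uniform in $\{1,\dots,4^n\}/4^n$. Fix $l$, and condition on all coefficients except the one at a largest coordinate of $\y_l$. At most one choice of this coefficient gives $|\ell(\y_l)|<\frac124^{-n}\|\y_l\|_{\max}$. Hence, with probability at least $1-n4^{-n}\ge1-2^{-n}$, the eigenvectors $\vv_l=\y_l/\ell(\y_l)$ of all blocks are defined and satisfy
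\begin{equation}\label{eq:bal}
1/n\le\|\vv_l\|_{\max}\le2\cdot4^n.
\end{equation}

In each block, solve the Hankel system for the element $u\in E$ such that $\Tr(uv)=\ell(\psi(v))$ for all $v\in E$. Its values are $u_l=\ell(\y_l)$; the algorithm stops if $u$ is not invertible. Apply Theorem \ref{thm:sep} to $p$ with accuracy $\theta=\varepsilon/(2n^24^n)$, and return
$$
\x_j=\psi(e_j/u)=\sum_le_j(\nu_l)\vv_l,\qquad\tilde\nu_j=\Tr(xe_j)=\sum_le_j(\nu_l)\nu_l.
$$
By \eqref{eq:bal},
$$
\|\x_j-\vv_j\|_{\max}\le2n4^n\theta\le\varepsilon\|\vv_j\|_{\max},
$$
and $|\tilde\nu_j-\nu_j|\le n\theta\varrho(A)\le\varepsilon\varrho(A)$.

The degrees of the blocks have sum $n$, and $\log\log(1/\theta)=O(\log n+\log\log(1/\varepsilon))$. Drawing $\ell$ and computing the forms $\ell\circ\psi$ cost $O(n^2)$, and the Hankel systems cost $O(n^\omega)$. All the vectors $\x_j$ are obtained from $O(n)$ polynomial products and one multiplication of $U$ by a block diagonal matrix. Together with (F3) and Theorem \ref{thm:sep}, this gives the stated bound.
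\end{proof}

\section{Limitations and examples}

We begin with the way in which ramification is detected.

\begin{example}
Let $p=x^3-d$. In the first round we may take $w=x$. Since $\Tr w=\Tr w^2=0$ and $\Tr w^3=3d$, Step 2 stops at $k=4$ with $\tau=(3d)^{1/3}$. The values of $w/\tau$ are $3^{-1/3}$ times the cube roots of unity, and this single round separates all three roots. As in Lemma \ref{lem:round}, the extra power sums are paid for by the extra classes.
\end{example}

The radicals in Definition \ref{def:op} are needed for every prime index.

\begin{proposition}\label{prop:radicals}
Let $m\le n$ be a prime, and allow only radicals of index prime to $m$. Let $A\in\C^{n\times n}$ be the direct sum of the companion matrix of $x^m-d$ and a zero matrix. Then no sequence computed from the entries of $A$, even with arbitrary complex constants, converges weakly to a nonzero eigenvalue of $A$.
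\end{proposition}

\begin{proof}
Let $G$ be the group of rational numbers with denominator prime to $m$. Write a nonzero element as $c\,d^q(1+y)$ with $y$ infinitely small. The binomial series shows that the elements of $\R$ supported in $G$ are closed under inversion and under radicals of index prime to $m$. Hence every computed number has coefficient $0$ at $d^{1/m}$. For the nonzero eigenvalues this coefficient is a root of unity.
\end{proof}

Finally, we show that the polynomial preconditioning cannot be replaced by scalar shifts, even for symmetric matrices, whose eigenvalues are unramified. Let
$$
p_0(x)=x^5-5x^3+4x-1.
$$
Its signs at $-2,-\frac32,-1,\frac12,1,3$ alternate, so it has five real roots $\theta_1,\dots,\theta_5$. It is irreducible modulo $2$ and has the prime discriminant $38569$, so its Galois group is $S_5$. Thus no $\theta_i$ lies in the field $\mathbb S\subset\mathbb C$ of numbers expressible by radicals over $\Q$.

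Let $J$ be the Jacobi matrix of the orthogonal polynomials for the counting measure on $\theta_1,\dots,\theta_5$. The moments of this measure are rational, so $J$ is a real symmetric tridiagonal matrix with entries in $\mathbb S$. Its eigenvalues are the $\theta_i$, and its unit eigenvectors $\y_i$ have nonzero first coordinates. Put
$$
A=\begin{pmatrix}J&dI\\ dI&J\end{pmatrix}.
$$
The eigenvalues of $A$ are $\theta_i\pm d$, with the orthonormal eigenvectors $(\y_i,\pm\y_i)/\sqrt2$.

\begin{proposition}\label{prop:shifts}
For this matrix the following hold.
\begin{enumerate}[label=$\arabic*.$]
\item No number computed from the entries of $A$ by finitely many operations is infinitely close to an eigenvalue. In particular, none lies between $\theta_i-d$ and $\theta_i+d$, and no sequence of such numbers converges to an eigenvalue in the order topology.
\item Let $\sigma_0,\sigma_1,\dots$ be any such numbers. Let $\x_0\in\mathbb C^{10}$ be a nonzero vector that is not orthogonal to any eigenvector of $A$, and let $\x_{k+1}$ be a unit vector proportional to $(A-\sigma_kI)\x_k$ or to $(A-\sigma_kI)^{-1}\x_k$. Then $(\x_k)$ does not converge weakly to an eigenvector of $A$.
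\end{enumerate}
\end{proposition}

\begin{proof}
1. By the binomial series again, the elements of $\R$ whose coefficients all lie in $\mathbb S$ are closed under our operations. So a computed number $\sigma$ has $\sigma[0]\in\mathbb S$, and $\sigma[0]\ne\theta_i$.

2. Let $\alpha_{i,k}^\pm$ be the coordinates of $\x_k$ in the above eigenbasis. They are nonzero and at most finite. In each step the ratio $\alpha_{i,k}^+/\alpha_{i,k}^-$ is multiplied or divided by
$$
1+\frac{2d}{\theta_i-d-\sigma_k},
$$
which is infinitely close to $1$ by part 1. Hence $\pi(\alpha_{i,k}^+)=c_i\pi(\alpha_{i,k}^-)$ for all $k$, where $c_i=\alpha_{i,0}^+/\alpha_{i,0}^-\ne0$. If $\x_k\wkto\x$, then $\pi(\x)=\lim\pi(\x_k)$ is a unit vector whose coordinates satisfy the same relations. So $\x$ has at least two nonzero coordinates in the eigenbasis. The eigenvalues are distinct, and therefore $\x$ is not an eigenvector.
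\end{proof}

Part 2 covers Rayleigh quotient iteration with a rational start vector of this kind. It also covers the first column of the accumulated unitary factor in the QR algorithm, for any shift strategy that uses our operations; there $\x_0$ is the first coordinate vector. Part 1 shows that the weak convergence in Theorem \ref{thm:power} cannot be improved to strong convergence.

On the other hand, the eigenvalues of $p_0(A)/d$ are infinitely close to the nonzero real numbers $\pm p_0'(\theta_i)$. So a polynomial of degree five separates each of the pairs that no computed scalar can separate. Theorem \ref{thm:sep} finds such polynomials for every matrix.

\end{document}
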